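\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\hb}{\hat\beta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\large\bf How much must a convex penalty learn from the response\\[2pt] to select variables?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
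\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Many variable selection methods use the response to choose a convex penalty and then solve a penalized least squares problem. We determine how much information the first step has to supply. We consider $n$ observations of $p$ independent Gaussian covariates, with Gaussian noise and sparsity $s$, where $p\ge s^2$, $s\log p=o(n)$ and $Q=s^2\log p/n\to\infty$. Guarantees must hold, given the design, for all $s$-sparse coefficient vectors with large nonzero entries. Suppose the penalty is chosen from at most $e^{cQ}$ convex functions, which may depend on the design in any way. We prove that in the worst case every fit with rate-optimal prediction error has at least $cQ$ false positives, even if an oracle chooses the penalty and its level. The ordinary LASSO already attains this order. Conversely, for $s\ge\sqrt n$, a library of $e^{CQ}$ weighted $l_1$ penalties gives exact selection at the optimal prediction rate. Hence order $Q$ bits are necessary and sufficient. When $s\log^2p=o(n)$, we also show that the number of continuously tuned homogeneous convex penalties needed for this task is $Q$ up to logarithmic factors. That lower bound uses Gromov's waist inequality.

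\medskip
\noindent{\it Key words and phrases:} Convex Penalty, Screening, Spurious Correlation, Tuning Parameters, Variable Selection.
\end{quotation}

\section{Introduction}

When a regression has far more covariates than observations, one would like a single fit that both predicts well and names the important variables. The usual tool is penalized least squares,
\begin{equation}\label{eq:pls}
\min_{b\in\R^p}\ \tfrac12\|y-Xb\|_2^2+\lambda_1P_1(b)+\cdots+\lambda_dP_d(b),
\end{equation}
with convex penalties $P_r$ and tuning parameters $\lambda_r\ge0$. The LASSO \citep{tib96} has $d=1$. It predicts well under weak assumptions \citep{brt09}, but it selects correctly essentially only under the Irrepresentable Condition \citep{zy06}.

Three kinds of remedy preserve convexity. The first adds tuning parameters, as in the elastic net \citep{zh05} and OSCAR \citep{br08}. The second builds the correlation structure of the covariates into the penalty. The third lets a preliminary look at the response shape the penalty, as in the adaptive LASSO \citep{zou06} and Sure Independence Screening \citep{fl08}. The method of \citet{gzl19} combines all three. It uses the limiting law of the maximal absolute pairwise sample correlation $W_{pn}$ of independent covariates to flag correlated pairs. It then screens against the response, and gives each surviving covariate an $l_1$ or a ridge penalty, each with its own tuning parameter. This construction raises a basic question. How much adaptation does a convex penalty need before it can select correctly?

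Existing lower bounds address narrower classes of penalties. \citet{bel18} bounds the prediction error of seminorm penalties through a noise barrier and a large signal bias, and treats data-driven penalty levels. \citet{cm22} bound the estimation error of symmetric convex penalties when $n$ and $p$ are proportional. \citet{zwj17} construct ill-conditioned designs on which coordinate-separable penalties predict poorly, and \citet{sbc17} show that false discoveries are unavoidable on the LASSO path under linear sparsity. On the positive side, nonconvex penalties do not need the Irrepresentable Condition \citep{lw17}. These results do not measure how much the response must influence an otherwise arbitrary convex penalty.

In this paper, we answer the question for independent Gaussian covariates and Gaussian noise, in the worst case over strong $s$-sparse signals given the design. We assume that $p\ge s^2$, that $s\log p=o(n)$, and that the quantity
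\begin{equation}\label{eq:Q}
Q=\frac{s^2\log p}{n}=\Big(\frac14+o_P(1)\Big)(sW_{pn})^2
\end{equation}
diverges. The second expression follows from the law of $W_{pn}$ \citep{cj12,gzl19}. We measure adaptation in bits, that is, by the logarithm of the number of penalties among which the response may choose. For $s\ge\sqrt n$ our results give the following table, whose entries are sharp up to constant factors.
\begin{center}
\begin{tabular}{lc}\hline
Requirement on the convex fit & Bits needed\\\hline
Squared prediction error $O(\sigma^2s\log p)$ & $0$\\
The same error and $o(Q)$ false positives & $s^2\log p/n$\\
The same error and exact selection & $s^2\log p/n$\\
Squared prediction error $O(\sigma^2s)$ & $s\log p$\\\hline
\end{tabular}
\end{center}
The first row is the familiar LASSO bound, and the next two are our main result. With fewer than a small multiple of $Q$ bits, no accurate convex fit improves the order of the worst-case number of false positives of the LASSO. With a large multiple of $Q$ bits, all false positives can be removed.

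A real tuning parameter can carry infinitely many bits, so \eqref{eq:pls} needs a separate argument. For homogeneous penalties and $s\log^2p=o(n)$, we prove that exact selection with optimal prediction needs $d\ge cQ$, and that $d\le CQ\log p\,(\log Q)^2$ is enough.

Section \ref{sec:model} sets up the problem and records the behavior of the LASSO. Section \ref{sec:library} treats penalties chosen from a finite library, and Section \ref{sec:tuning} treats continuous tuning. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Spurious correlation and convex fits}\label{sec:model}

\subsection{Model and definitions}

Consider the linear model
\[
y=X\beta+\varepsilon,\qquad X=(x_1,\ldots,x_p)\in\R^{n\times p}.
\]
Both $p$ and $s$ depend on $n$. We impose two conditions throughout.
\begin{itemize}
\item[(A1)] The columns $x_j$ are independent standard Gaussian vectors rescaled to unit length, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$.
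\item[(A2)] $p\ge s^2$, $s\log p/n\to0$ and $Q\to\infty$.
\end{itemize}
Condition (A2) implies $s\to\infty$ and $Q=o(s)$. Lemma \ref{lem:design} in the Appendix defines an event $\cD_n$, depending only on $X$, whose probability tends to one. \emph{Every result below holds for all sufficiently large $n$ and every $X\in\cD_n$.} Probabilities in these results refer to the noise, and are outer probabilities if measurability is in doubt.

Let $\Theta(t)$ be the set of vectors with at most $s$ nonzero entries, each of absolute value at least $t$. An estimate $\hb$ has $FP=|\supp\hb\setminus\supp\beta|$ false positives. We call it \emph{$A$-accurate} if
\[
\|X(\hb-\beta)\|_2\le A\sigma\sqrt{s\log p}.
\]
For constant $A$, this is the minimax prediction rate over $s$-sparse vectors.

Let $P_1,\ldots,P_d:\R^p\to(-\infty,\infty]$ be convex. We call $\hb$ a \emph{fit} of $(P_1,\ldots,P_d)$ if all $P_r(\hb)$ are finite and $\hb$ minimizes $\|y-Xb\|_2$ over
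\[
\{b:\ P_r(b)\le P_r(\hb)\text{ for all }r\}.
\]
Every solution of \eqref{eq:pls} with finite penalty values is a fit. So are the solutions of its constrained and square-root versions. A statement about all fits therefore covers every way of tuning, including tuning by an oracle who knows $\beta$ and $\varepsilon$. The penalties may depend on $X$, $s$, $t$ and $\sigma$, and need not be separable, symmetric or computable.

\subsection{The LASSO benchmark}

A null covariate can have sample correlation of order $W_{pn}$ with each of $s$ important covariates, and these correlations can add up. If $sW_{pn}$ is small, the LASSO selects correctly on every support \citep{tro06}. The next proposition, proved by standard arguments, bounds the damage when $sW_{pn}$ is large.

\begin{proposition}\label{prop:lasso}
Assume (A1) and (A2). For every $s$-sparse $\beta$, with probability at least $1-2/p$, every LASSO solution at level $\lambda=4\sigma\sqrt{\log p}$ is $15$-accurate and satisfies
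\[
FP\le CQ,\qquad \|\hb-\beta\|_\infty\le8\sigma\sqrt{s\log p},
\]
where $C$ is an absolute constant.
\end{proposition}

Put $t_0=17\sigma\sqrt{s\log p}$. For $\beta\in\Theta(t_0)$, thresholding the LASSO at $t_0/2$ recovers $\sign(\beta)$ with probability at least $1-2/p$. Selection on $\Theta(t_0)$ is thus statistically and computationally easy. The obstructions below come from asking the convex fit itself to do the selecting.

\section{Penalized variable selection with a library of penalties}\label{sec:library}

A \emph{library} is a finite set $\cP$ of convex functions $P:\R^p\to(-\infty,\infty]$, chosen with knowledge of $X$ but not of $y$. A screening step with at most $N$ possible outcomes given $X$, each of which determines a convex penalty, defines a library of size at most $N$.

\subsection{Lower bound for small libraries}

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). For every $A>0$ there is $c=c(A)>0$ with the following property. For every library with $\log|\cP|\le cQ$ and every $t>0$, there is $\beta\in\Theta(t)$ such that
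\[
\PP\big(\text{some }P\in\cP\text{ has an $A$-accurate fit with }FP\le cQ\big)\le e^{-cQ}.
\]
If $t\ge\sigma\log p$, then $\beta$ can be chosen with $\|\beta\|_\infty\le st$.
\end{theorem}

Thus an exponentially large library, searched and tuned by an oracle, has the same order of worst-case false positives as a single LASSO fit. Strong signals do not help.

The proof studies the residual correlations $g=X^T(y-X\hb)$. Fix a set $K$ of $k$ null covariates, and place part of the signal on covariates that are spuriously correlated with their sum. There are very many such placements, so one penalty must serve many of them. To reject noise on the competing placements, the penalty must shrink the true coefficients for at least one of them. This shrinkage leaks into $K$, and forces the average of $g$ over $K$ to be at least of order $\sigma\sqrt{(Q/k)\log p}$.

A small library must also use one penalty for many different sets $K$. Comparing those fits with one another bounds the same average by a multiple of $\sigma\sqrt{\log p}$. The two bounds conflict when $k$ is a small multiple of $Q$.

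\subsection{A matching library}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). There is a library of weighted $l_1$ penalties with
\[
\log|\cP|\le C(Q+\log n),
\]
where $C$ is absolute, and a rule that chooses a member from the data and $(s,\sigma)$, such that the following holds. For every $\beta\in\Theta(t_0)$, with probability at least $1-4/p$, the solution at level $\lambda=5\sigma\sqrt{\log p}$ is unique, is $15$-accurate, and satisfies $\sign(\hb)=\sign(\beta)$.
\end{theorem}

The library consists of independent random weight vectors. For a given signed support, only $O(Q)$ null covariates threaten to enter the model. Listing them would take order $Q\log p$ bits, but they do not have to be listed. It suffices to find a weight vector that happens to be large on them, and a random vector has this property with probability at least $e^{-CQ}$.

Fix $A\ge15$ and $t\ge t_0$. Call a library \emph{sufficient} if, for every $\beta\in\Theta(t)$, with probability at least $1/2$ one of its members has an $A$-accurate fit with support $\supp\beta$. Let $N^*$ be the smallest size of a sufficient library. If $s\ge\sqrt n$, then $Q\ge\log p\ge\log n$, and the two theorems combine as follows.

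\begin{corollary}
Assume (A1), (A2) and $s\ge\sqrt n$. Then
\[
c(A)\,\frac{s^2\log p}{n}\ \le\ \log N^*\ \le\ C\,\frac{s^2\log p}{n}.
\]
\end{corollary}

\subsection{Removing the shrinkage bias}

Least squares on the true support has risk at most $\sigma^2s$. It is a fit from the library of all constraints $\supp b\subset S$ with $|S|\le s$, for which $\log|\cP|\le s\log(p+1)$. This order cannot be reduced.

\begin{proposition}\label{prop:bias}
Assume (A1) and (A2). There is an absolute $c>0$ with the following property. For every library with $\log|\cP|\le cs\log p$ and every $t>0$, there is $\beta\in\Theta(t)$ such that
\[
\PP\big(\text{some }P\in\cP\text{ has a $c$-accurate fit}\big)\le e^{-cs\log p}.
\]
\end{proposition}

For $s\ge\sqrt n$, exact selection therefore costs only a fraction of order $s/n$ of the information needed to remove the bias.

\section{Theoretical properties of continuous tuning}\label{sec:tuning}

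Suppose each parameter in \eqref{eq:pls} ranges over a grid of $L$ values fixed before $y$ is seen. Then Theorem \ref{thm:lower} applies whenever $d\log L\le cQ$. We now remove the grid.

Call a convex penalty $P:\R^p\to[0,\infty)$ \emph{homogeneous} if, for some degree $\gamma\ge1$, we have $P(ub)=u^\gamma P(b)$ for all $u\ge0$ and all $b$. All seminorms and nonnegative quadratic forms qualify. This includes the components of the elastic net, OSCAR, and the group, fused and graph penalties. Call $P$ \emph{sign-invariant} if it depends only on $|b_1|,\ldots,|b_p|$. In this section we add one condition.
\begin{itemize}
\item[(A3)] $s(\log p)^2/n\to0$.
\end{itemize}

\begin{theorem}\label{thm:tunelower}
Assume (A1)--(A3). For every $A>0$ there is $c=c(A)>0$ with the following property. Let $P_1,\ldots,P_d$ be homogeneous convex penalties, possibly of different degrees, with $1\le d\le cQ$. For every $t>0$ there is $\beta\in\Theta(t)$ such that
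\[
\PP\big((P_1,\ldots,P_d)\text{ has an $A$-accurate fit with }FP=0\big)\le e^{-cQ}.
\]
If the penalties are also sign-invariant, $FP=0$ can be replaced by $FP\le cQ$.
\end{theorem}

The pigeonhole principle is unavailable here, because every signal may receive its own tuning vector. We replace it by a topological fact. The waist inequality of \citet{gro03} provides a large family of sparse signals on which all $d$ penalties are constant. No choice of tuning parameters can favor one member of this family over another.

\begin{theorem}\label{thm:tuneupper}
Assume (A1)--(A3). There are sets $B_1,\ldots,B_d\subset\{1,\ldots,p\}$ with
\[
d\le CQ\log p\,(\log Q)^2,
\]
where $C$ is absolute, and a rule that chooses $\lambda_1,\ldots,\lambda_d\ge0$ from the data and $(s,\sigma)$, such that the following holds for $P_r(b)=\sum_{j\in B_r}|b_j|$. For every $\beta\in\Theta(t_0)$, with probability at least $1-4/p$, the solution of \eqref{eq:pls} is unique, is $15$-accurate, and satisfies $\sign(\hb)=\sign(\beta)$.
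\end{theorem}

For example, let $p=n^2$ and $s=\lfloor n^{a}\rfloor$ with $1/2<a<1$. Then the least number of tuning parameters for homogeneous penalties is $n^{2a-1+o(1)}$.

\begin{remark}
Consider the penalty of \citet{gzl19} without its marginal screening step. Whatever the R squared screen decides, this penalty is a nonnegative combination of $|b_j|$ and $b_j^2$ for the covariates in pairs that pass the correlation threshold, and of the $l_1$ norm of the other coefficients. Under (A1), their threshold at a fixed level is passed by $O_P(1)$ pairs. The sign-invariant case of Theorem \ref{thm:tunelower} therefore applies with probability tending to one. Marginal screening can return any subset of a prescribed size, so it has enough outcomes to fall outside our lower bounds.
\end{remark}

\section{Discussion}\label{sec:disc}

The maximal spurious correlation $W_{pn}$ is used by \citet{gzl19} to calibrate a screening rule. In our setting it also determines how much a screening rule must tell a convex penalty: order $(sW_{pn})^2$ bits when $s\ge\sqrt n$. Under (A3), the same quantity gives the necessary number of homogeneous penalties, up to logarithmic factors.

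The lower bounds are worst-case statements, and the unfavorable $\beta$ depends on the realized design. For a strong signal fixed independently of the design, the LASSO succeeds with $n$ of order $s\log p$ \citep{wai09}. See \citet{cltz26} for another separation between oblivious and adaptive models of variable selection. Our bounds do not restrict thresholding or refitting after the convex step. The constructions in Theorems \ref{thm:upper} and \ref{thm:tuneupper} use a pilot estimate that already finds the support. They establish sharpness and are not proposed as practical methods.

Two questions remain open. One is the logarithmic gap between Theorems \ref{thm:tunelower} and \ref{thm:tuneupper}. The other is the size of the unfavorable signal in Theorem \ref{thm:tunelower}, which in our proof depends on the penalties.

\appendix
\section{Technical Proofs}

By rescaling, take $\sigma=1$. Write $\|\cdot\|$ for the Euclidean or operator norm, $\one_U$ for the indicator vector of $U$, and $\|v\|_{(k)}=\max_{|U|\le k}\|v_U\|$. Set
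\begin{gather*}
\ell=\sqrt{\log p},\qquad w=\ell/\sqrt n,\qquad m=\lfloor s/2\rfloor,\qquad Z=\{1,\ldots,m\},\\
G=X^TX,\qquad E=G-I,\qquad \zeta=X^T\varepsilon .
\end{gather*}
Thus $sw=\sqrt Q$ and $\sqrt s\,w\to0$. Constants $c,C$ depend at most on $A$ and may change from line to line. All $o(\cdot)$ terms are uniform over designs in $\cD_n$, penalties and signals.

For an estimate $\hb$, put $e=\beta-\hb$ and
\begin{equation}\label{eq:g}
g=X^T(y-X\hb)=\zeta+e+Ee .
\end{equation}
A fit minimizes the residual sum of squares over a convex set, so it satisfies
\begin{equation}\label{eq:vi}
\ip{g}{b-\hb}\le0\quad\text{whenever }P_r(b)\le P_r(\hb)\text{ for all }r.
\end{equation}
This is the only property of fits used in the lower bounds. Testing optimality conditions on very large signals is an idea of \citet{bel18}.

We use two Gaussian facts \citep{lt91}. An $L$-Lipschitz function of $\varepsilon$ deviates from its mean by $x$ in a given direction with probability at most $\exp\{-x^2/(2L^2)\}$. Sudakov's inequality states that $\mathrm E\max_{i\le M}\ip{\varepsilon}{v_i}\ge c\rho\sqrt{\log M}$ if the $v_i$ are at mutual distances at least $\rho$. We also use the Chernoff bounds for binomial variables. In particular, a binomial variable with mean at most $\mu$ is at least $x>0$ with probability at most $(\mathrm e\mu/x)^x$.

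\subsection{Regularity of the design}

For nonempty $K\subset Z$, let $\theta_K=\one_K/\sqrt{|K|}$ and
\[
I_K=\{i\notin Z:\ w/2\le(E\theta_K)_i\le w\}.
\]

\begin{lemma}\label{lem:design}
Under (A1) and (A2), there is an absolute $C_0$ such that the event $\cD_n$ on which the following hold has probability tending to one.
\begin{itemize}
\item[(D1)] $\|E_{UU}\|\le C_0w\sqrt{|U|}$ whenever $|U|\le4s$.
\item[(D2)] $\|E_{ZZ}\|\le C_0\sqrt{s/n}$.
\item[(D3)] $|I_K|\ge p^{3/4}$ for every nonempty $K\subset Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The singular values of an $n\times u$ standard Gaussian matrix lie within $\sqrt u+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$ \citep{ds01}. Its column norms then lie in the same interval. If $\sqrt u+x=o(\sqrt n)$, the Gram matrix of the normalized columns is therefore within $5(\sqrt u+x)/\sqrt n$ of the identity. Taking $x=2\ell\sqrt u$ and a union bound over $U$ gives (D1). Taking $x=\sqrt s$ gives (D2).

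Condition on columns $X_Z$ that satisfy (D2), so that $\|X\theta_K\|\in[0.99,1.01]$. An index $i\notin Z$ belongs to $I_K$ if its unnormalized column has length in $[0.9\sqrt n,1.1\sqrt n]$ and its component in the direction of $X\theta_K$ lies in $[0.6\ell,0.8\ell]$. This has probability at least $p^{-0.18-o(1)}-2\exp(-cn)$, and $\log p=o(n)$. Hence $|I_K|$ is binomial with mean at least $p^{0.81}$. It is below $p^{3/4}$ with probability at most $\exp(-p^{0.81}/8)$. There are at most $2^{\sqrt p}$ sets $K$, so (D3) follows.
\end{proof}

If $\beta$ is $s$-sparse and $\hb$ is $A$-accurate with $FP\le s$, then $e$ is $2s$-sparse, and (D1) gives
\begin{equation}\label{eq:e}
\|e\|\le2A\ell\sqrt s,\qquad \|Ee\|_{(2s)}\le Csw\ell=C\ell\sqrt Q=o(\ell\sqrt s).
\end{equation}

\subsection{Shrinkage leaks into correlated null covariates}

Fix $K\subset Z$ with $1\le k=|K|\le Q$. For $i\in I_K$ put $a_i=2(E\theta_K)_i/w\in[1,2]$. For $T\subset I_K$, let $a_T\in\R^p$ equal $a_i$ on $T$ and zero elsewhere. Let $\mu_K$ be the law of a random subset of $I_K$ that contains each index independently with probability $m/(2|I_K|)$. Call $T$ \emph{typical} if $m/3\le|T|\le2m/3$. Typical sets have total $\mu_K$-measure $1-o(1)$.

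Fix a sequence $\nu_n\to0$. A \emph{rich family} for $K$ is a collection $\cA$ of typical sets with $\mu_K(\cA)\ge\exp(-s)$, together with vectors $u_T\in[0,2]^p$ for $T\in\cA$. Each $u_T$ must be supported in $I_K$ and differ from $a_T$ in at most $\nu_ns$ coordinates. In particular $|\supp u_T|\le m$.

\begin{lemma}\label{lem:leak}
There are constants $\alpha\in(0,1)$, $c_2>0$ and $C$, depending only on $A$, with the following property. Let $\cA$ be a rich family for $K$, fix $T_0\in\cA$, and put $u=u_{T_0}$. There is a noise event $\cE$ with $\PP(\cE^c)\le\exp(-2k)$ on which the statements below hold for every $\beta$ supported in $(Z\setminus K)\cup\supp u$ and every $A$-accurate $\hb$ with $FP\le k$.
\begin{itemize}
\item[(a)] $\|g\|_{(2s)}\le C\ell\sqrt s$.
\item[(b)] Suppose that $\ip{g}{u_T-u}\le s\sqrt\ell$ for all $T\in\cA$. Then
\[
\sum_{j\in K\setminus J}g_j\ge c_2\,\ell\sqrt{kQ}
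\]
for every $J$ with $K\cap\supp\hb\subset J\subset K$ and $|J|\le\alpha k$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A separated subfamily.} Let $|D|\le m$. Under $\mu_K$, the overlap $|T\cap D|$ is binomial with mean at most $mp^{-1/4}$, by (D3) and $s\le\sqrt p$. Hence
\[
\mu_K(|T\cap D|\ge s/\ell)\le\exp(-s\ell/5),\qquad
\mu_K(|T\cap D|\ge m/6)\le\exp(-m\ell^2/30).
\]
By the first bound, the sets in $\cA$ that meet $\supp u$ in at most $s/\ell$ points have measure at least $\exp(-s)/2$. Among them choose a maximal collection $T_1,\ldots,T_M$ with pairwise overlaps at most $m/6$. Maximality and the second bound give $\log M\ge cs\ell^2$.

For $i\ne j$ we have $\|u_{T_i}-u_{T_j}\|^2\ge m/3-2\nu_ns$. By (D1), the vectors $Xu_{T_i}$ are at mutual distances at least $\sqrt m/3$ and have norms at most $\sqrt{3s}$.

\emph{The event.} Let $\cE$ be the event that
\[
\max_{1\le i\le M}\ip{\zeta}{u_{T_i}}\ge c_1s\ell,\quad
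\|\zeta\|_{(2s)}\le4\ell\sqrt s,\quad
|\ip{\zeta}{u}|\le3s,\quad
\|\zeta_K\|\le4\sqrt k .
\]
For a small absolute $c_1$, the first condition fails with probability at most $\exp(-cs\ell^2)$, by Sudakov's inequality and concentration. The other three fail with probabilities at most $p^{-2s}$, $2\exp(-s)$ and $\exp(-3k)$. These bounds follow from concentration and (D1), with a union bound over supports for the first of the three. Since $k=o(s)$, we get $\PP(\cE^c)\le\exp(-2k)$. Statement (a) follows from \eqref{eq:g} and \eqref{eq:e}.

\emph{Shrinkage.} For $1\le i\le M$, the supports of $e$ and $u_{T_i}$ share at most $s/\ell+\nu_ns+k=o(s)$ indices. By \eqref{eq:e}, both $\ip{e}{u_{T_i}}$ and $\ip{Ee}{u_{T_i}}$ are $o(s\ell)$. Thus $\max_i\ip{g}{u_{T_i}}\ge(c_1-o(1))s\ell$. The hypothesis of (b) transfers this bound to $\ip gu$. Since $\ip\zeta u$ and $\ip{Ee}u$ are $o(s\ell)$,
\begin{equation}\label{eq:shrink}
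\ip eu\ge(c_1-o(1))s\ell .
\end{equation}

\emph{Leakage.} Split the sum $\ip{E\theta_K}{e}$ into three parts. On $\supp u$, the vector $E\theta_K$ equals $(w/2)u$ except in at most $\nu_ns$ coordinates, where the two differ by at most $w$. By \eqref{eq:e} and \eqref{eq:shrink}, this part is at least $(c_1/2-o(1))sw\ell$. The part on $Z$ has absolute value at most $\|E_{ZZ}\|\|e\|\le Csw$, by (D2). The remaining part involves at most $k$ false positives, so by (D1) its absolute value is at most $C_0w\sqrt{2k}\,\|e\|=o(sw\ell)$. Since $E$ is symmetric and $sw=\sqrt Q$, we obtain
\[
\sum_{j\in K}(Ee)_j\ge\frac{c_1}{3}\,\ell\sqrt{kQ}.
\]
By \eqref{eq:e}, the terms with $j\in J$ contribute at most $C\ell\sqrt{\alpha kQ}$. This is at most $(c_1/12)\ell\sqrt{kQ}$ if $\alpha$ is small. For $j\in K\setminus J$ we have $e_j=0$, so $g_j=\zeta_j+(Ee)_j$. Finally $\sum_{j\in K}|\zeta_j|\le4k=o(\ell\sqrt{kQ})$. This proves (b) with $c_2=c_1/5$.
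\end{proof}

\subsection{Lower bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Since $\Theta(t)$ decreases in $t$, we may assume $t\ge\ell^2$. Let $k=\lfloor\kappa Q\rfloor$, where $\kappa\in(0,1)$ is fixed at the end. No constant $C$ below depends on $\kappa$. Choose $\rho\in(0,1/2)$ with $\rho+\rho\log(\mathrm e^2/\rho)\le\alpha$, and suppose $\log|\cP|\le\rho k$. Call a fit \emph{successful} if it is $A$-accurate with $FP\le\rho k$.

For $K\subset Z$ of size $k$ and typical $T\subset I_K$, put
\[
\beta_{K,T}=t\,(s\one_{Z\setminus K}+a_T)\in\Theta(t).
\]
Its entries are at most $st$. Suppose that, for each of these signals, the library has a successful fit with probability greater than $\exp(-\rho k)$. We derive a contradiction, which proves the theorem with $c=\rho\kappa/2$.

\emph{Step 1: one fit for each $K$.} Assign to each $(K,T)$ a penalty that has a successful fit with probability greater than $\exp(-2\rho k)$. For fixed $K$, some penalty $P_K$ is assigned to a collection $\cA_K$ of typical sets with measure at least $1/(2|\cP|)\ge\exp(-s)$. With $u_T=a_T$, this is a rich family.

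For each $T\in\cA_K$, apply Lemma \ref{lem:leak} with $T_0=T$. Its event $\cE$ meets the event that $P_K$ has a successful fit. Fix a noise vector in the intersection and a successful fit $\hb_{K,T}$, with residual correlations $g_{K,T}$.

Choose $T\in\cA_K$ to maximize $P_K(\hb_{K,T})$. For every $T'\in\cA_K$, \eqref{eq:vi} gives $\ip{g_{K,T}}{\hb_{K,T'}-\hb_{K,T}}\le0$. Replacing the two fits by their signals changes the left side by at most $Cs\ell^2$, by \eqref{eq:e} and Lemma \ref{lem:leak}(a). Therefore
\[
\ip{g_{K,T}}{a_{T'}-a_T}\le Cs\ell^2/t\le s\sqrt\ell ,
\]
so Lemma \ref{lem:leak}(b) applies to this fit. From now on, denote its signal, the fit and its residual correlations by $\beta^K$, $\hb^K$ and $g^K$. Put $F_K=K\cap\supp\hb^K$, so that $|F_K|\le\rho k$.

\emph{Step 2: a well spread family of sets $K$.} This step adapts the passage to a spread subfamily used in the study of sunflowers \citep{alwz21}. For $P\in\cP$ and $J\subset Z$ define
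\[
\cK(P,J)=\{K:\ P_K=P,\ F_K\subset J\subset K\},\qquad
\Phi(P,J)=|\cK(P,J)|\Big(\frac{m}{\mathrm ek}\Big)^{|J|}.
\]
Fix a maximizer $(P,J)$ of $\Phi$, and write $\cK=\cK(P,J)$. Every $K$ belongs to $\cK(P_K,F_K)$. Hence
\[
\binom mk\le\Phi(P,J)\,|\cP|\sum_{i\le\rho k}\binom mi\Big(\frac{\mathrm ek}{m}\Big)^i
\le\Phi(P,J)\,|\cP|\,(\mathrm e^2/\rho)^{\rho k}.
\]
Here we used $(\mathrm ek)^i/i!\le(\mathrm e/\rho)^{\rho k}(\rho k)^i/i!$ for $i\le\rho k$.

At most a fraction $(k/m)^{|J|}$ of all $k$-subsets of $Z$ contain $J$, so $\Phi(P,J)\le\exp(-|J|)\binom mk$. Together with the previous display and the choice of $\rho$, this gives $|J|\le\alpha k$.

For $j\in Z\setminus J$, the members of $\cK$ that contain $j$ lie in $\cK(P,J\cup\{j\})$. By maximality of $\Phi(P,J)$, they form a fraction at most $\mathrm ek/m$ of $\cK$.

\emph{Step 3: comparison within $\cK$.} Choose $K\in\cK$ to maximize $P(\hb^K)$, and write $g=g^K$. As in Step 1, $\ip g{\beta^{K'}-\beta^K}\le Cs\ell^2$ for all $K'\in\cK$. The vector $\beta^{K'}-\beta^K$ is the sum of $ts(\one_K-\one_{K'})$ and an $s$-sparse vector of norm at most $4t\sqrt m$. Dividing by $ts$ and using Lemma \ref{lem:leak}(a), we get
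\[
\sum_{j\in K\setminus J}g_j\le\sum_{j\in K'\setminus J}g_j+C\ell .
\]
Now average over $K'\in\cK$. Lemma \ref{lem:leak}(b) and Step 2 give
\[
c_2\,\ell\sqrt{kQ}\le\sum_{j\in K\setminus J}g_j\le\frac{\mathrm ek}{m}\|g_Z\|_1+C\ell\le Ck\ell .
\]
Since $k\le\kappa Q$, this is impossible for sufficiently small $\kappa=\kappa(A)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:bias}]
We may assume $t\ge\sqrt n$. A random $m$-subset of $\{1,\ldots,p\}$ meets a given $m$-set in more than $m/2$ points with probability at most $2^m(m/p)^{m/2}$. So there is a family of at least $\exp(c_3s\ell^2)$ sets of size $m$ with pairwise overlaps at most $m/2$, where $c_3>0$ is absolute.

Suppose the claim fails for a small constant $c=\rho$ at every signal $t\one_T$ from this family. Then there is one $P\in\cP$ and a subfamily $\cA$ of size at least $\exp(c_3s\ell^2/2)$ such that, for each $T\in\cA$, $P$ has a $\rho$-accurate fit with probability greater than $\exp(-2\rho s\ell^2)$. By (D1), Sudakov's inequality and concentration, each $T\in\cA$ satisfies
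\[
\max_{T'\in\cA}\ip{\varepsilon}{X(\one_{T'}-\one_T)}\ge c_4s\ell,\qquad\|\varepsilon\|\le2\sqrt n,
\]
outside an event of probability at most $2\exp(-c_5s\ell^2)$. The constants $c_4,c_5$ are absolute. For small $\rho$ we can thus fix, for each $T\in\cA$, such a noise vector and a $\rho$-accurate fit $\hb_T$.

Choose $T$ to maximize $P(\hb_T)$, and let $r$ be the residual of this fit. Then $\|r-\varepsilon\|\le\rho\ell\sqrt s$ and $\|r\|\le3\sqrt n$. By \eqref{eq:vi}, $t\ip r{X(\one_{T'}-\one_T)}\le6\rho\ell\sqrt{sn}$ for all $T'\in\cA$. It follows that $(c_4-2\rho)s\ell\le6\rho\ell\sqrt s$, which is false for small $\rho$.
\end{proof}

The proof of Theorem \ref{thm:tunelower} uses two published results.

\begin{lemma}[\citealp{gro03}; see also \citealp{kla17}]\label{lem:waist}
Let $F:\R^q\to\R^d$ be continuous, with $1\le d\le q$. There is a fiber $\mathcal F=F^{-1}(\{x\})$ such that, for standard Gaussian vectors $\xi\in\R^q$ and $\xi_0\in\R^d$ and all $r>0$,
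\[
\PP\{\operatorname{dist}(\xi,\mathcal F)\le r\}\ge\PP(\|\xi_0\|\le r).
\]
\end{lemma}

\begin{lemma}[\citealp{tro12}]\label{lem:chernoff}
Let $Y_j$ be finitely many independent positive semidefinite matrices of a common order at most $d$, with $\|Y_j\|\le R$ and $\|\sum_j\mathrm EY_j\|\le\mu$. Then $\PP(\|\sum_jY_j\|\ge x)\le d(\mathrm e\mu/x)^{x/R}$ for $x\ge\mu$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:tunelower}]
Let $k_1=\kappa Q$, where $\kappa\in(0,1/2)$ is fixed at the end, and suppose $d\le k_1$. By (A3), $Q\log p=o(s)$.

\emph{Step 1: deleting coordinates without lowering any penalty.} Take a subgradient of each $P_r$ at $\one_Z$ and restrict it to $Z$. Let $U$ be an $m\times d$ matrix with orthonormal columns whose span contains these $d$ vectors. Denote its rows by $U_j^T$. At least $m/2$ indices $j\in Z$ satisfy $\|U_j\|^2\le2d/m$. Form $K$ by keeping each such index independently with probability $k_1/m$.

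With probability tending to one, $k=|K|$ lies in $[k_1/4,2k_1]$. By Lemma \ref{lem:chernoff},
\[
\PP\Big(\Big\|\sum_{j\in K}U_jU_j^T\Big\|\ge\frac12\Big)\le d\,(2\mathrm ek_1/m)^{m/(4d)}\to0,
\]
because $k_1/m\to0$ and $m/(d\log p)\to\infty$. Moreover,
\[
\mathrm E\|U^T\one_K\|^2\le(k_1/m)^2m+(k_1/m)d\le2k_1^2/m .
\]
We can therefore fix $K$ with $k\in[k_1/4,2k_1]$, with $\sum_{j\in Z\setminus K}U_jU_j^T\succeq I/2$, and with $\|U^T\one_K\|\le2k_1/\sqrt m$. The minimum norm vector $z$ supported in $Z\setminus K$ that solves $U^Tz=U^T\one_K$ then satisfies $\|z\|\le12k/\sqrt m$.

The vector $z-\one_K$ is orthogonal to all the chosen subgradients. By convexity, $P_r(\one_{Z\setminus K}+z)\ge P_r(\one_Z)$ for all $r$. Put
\[
v=(1+k/m)(\one_{Z\setminus K}+z).
\]
Then $v$ is supported in $Z\setminus K$, and $\|v-\one_{Z\setminus K}\|\le25k/\sqrt m$. By homogeneity and continuity, there is $\eta\in(0,1/s)$ such that
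\begin{equation}\label{eq:slack}
P_r(v+\eta u)>P_r(\one_Z)\quad\text{for all }u\in[0,2]^p\text{ and all $r$ with }P_r(\one_Z)>0 .
\end{equation}

\emph{Step 2: a rich family on which every penalty is constant.} Let $q=|I_K|$, which exceeds $d$. Define $\tau$ by $\PP\{N(0,1)>\tau\}=m/(2q)$, so that $1\le\tau\le\sqrt2\,\ell$. Set
\[
\epsilon_n=(s\ell^4/n)^{1/3}\to0,\qquad \Delta=\epsilon_n/\ell .
\]
Let $\psi$ be continuous, equal to $0$ on $(-\infty,\tau-\Delta]$ and to $1$ on $[\tau+\Delta,\infty)$, and linear in between. For $\xi\in\R^{I_K}$, let $u(\xi)$ have entries $a_i\psi(\xi_i)$ on $I_K$ and zero elsewhere, and put $T(\xi)=\{i:\xi_i>\tau\}$. If $\xi$ is standard Gaussian, then $T(\xi)$ has law $\mu_K$.

Apply Lemma \ref{lem:waist} to the map $\xi\mapsto\big(P_r(v+\eta u(\xi))\big)_{r\le d}$. With probability at least $3/4$, the fiber contains a point $\xi'$ with $\|\xi-\xi'\|\le2\sqrt d$. The vectors $u(\xi')$ and $a_{T(\xi)}$ can differ at $i$ only if $|\xi_i-\xi_i'|>\Delta$ or $|\xi_i-\tau|\le2\Delta$.

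There are at most $4d/\Delta^2\le4\epsilon_ns$ indices of the first kind. The normal density at $\tau$ is at most $2\tau\cdot m/(2q)$, so the expected number of the second kind is at most $4\Delta\tau m\exp(2\Delta\tau)\le C\epsilon_ns$. By Markov's inequality, with probability at least $1/2$ the set $T(\xi)$ is typical and there is a point $\xi'$ of the fiber for which the two vectors differ in at most $2\sqrt{\epsilon_n}\,s$ coordinates.

Let $\cA$ consist of the sets $T(\xi)$ that arise in this way. For each $T\in\cA$, fix one corresponding vector $u_T=u(\xi')$. This is a rich family with $\nu_n=2\sqrt{\epsilon_n}$. For every $r$, the value $P_r(v+\eta u_T)$ does not depend on $T\in\cA$.

\emph{Step 3: the signal.} Fix $T_0\in\cA$, put $u=u_{T_0}$, and let $\beta=R(v+\eta u)$. Choose $R$ so large that $\beta\in\Theta(t)$, that $R\eta\ge s\ell^2$, and that every $\hb$ with $\|\hb-\beta\|\le2A\ell\sqrt s$ satisfies
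\begin{equation}\label{eq:dom}
P_r\big((1-\eta/\ell)R(v+\eta u_T)\big)\le P_r(\hb),\qquad P_r(R\one_Z)\le P_r(\hb)
\end{equation}
for all $r$ and all $T\in\cA$. To see that this is possible, divide all arguments by $R$, using homogeneity. By Step 2 and \eqref{eq:slack}, each left side then is either zero or strictly less than $P_r(v+\eta u)$. Each right side is nonnegative and tends to $P_r(v+\eta u)$, uniformly in $\hb$.

Work on the event $\cE$ of Lemma \ref{lem:leak}. Suppose that $\hb$ is an $A$-accurate fit with $FP=0$, or with $FP\le\alpha k$ in the sign-invariant case. By \eqref{eq:e}, it satisfies \eqref{eq:dom}. The first inequality in \eqref{eq:dom}, together with \eqref{eq:vi} and Lemma \ref{lem:leak}(a), gives
\[
\ip g{u_T-u}\le\frac{\ip g{v+\eta u_T}}{\ell}+\frac{Cs\ell^2}{R\eta}\le Cs\le s\sqrt\ell .
\]
So Lemma \ref{lem:leak}(b) applies with $J=K\cap\supp\hb$.

We also have $P_r(R\one_{Z\setminus J})\le P_r(\hb)$ for all $r$. If $FP=0$, then $J$ is empty and this is the second inequality in \eqref{eq:dom}. In the sign-invariant case it follows from that inequality, because $\one_{Z\setminus J}$ is the midpoint of $\one_Z$ and a sign change of $\one_Z$. Applying \eqref{eq:vi} once more,
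\[
c_2\,\ell\sqrt{kQ}\le\sum_{j\in K\setminus J}g_j
\le\ip g{v-\one_{Z\setminus K}+\eta u}+\frac{Cs\ell^2}{R}\le Ck\ell .
\]
Here $C$ does not depend on $\kappa$, and $k\le2\kappa Q$. This is a contradiction for small $\kappa$. Hence such a fit can exist only on $\cE^c$, which has probability at most $\exp(-\kappa Q/2)$. The theorem follows with $c=\alpha\kappa/4$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[\bf Proof of Proposition \ref{prop:lasso}]
With probability at least $1-2/p$, we have $\|\zeta\|_\infty\le2\ell=\lambda/2$. Let $S=\supp\beta$. Comparing the objective at $\hb$ and at $\beta$ gives $\|e_{S^c}\|_1\le3\|e_S\|_1$, and so $\|e\|_1\le4\sqrt s\,\|e\|_{(s)}$.

Split $e$ into blocks of $s$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|e\|_{(s)}+\|e\|_1/\sqrt s\le5\|e\|_{(s)}$. By (D1), $\|Ee\|_{(s)}\le Cw\sqrt s\,\|e\|_{(s)}$.

The optimality conditions give $\|g\|_\infty\le4\ell$, hence $\|e+Ee\|_\infty\le6\ell$. Since $w\sqrt s\to0$, it follows that
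\[
\|e\|_{(s)}\le8\ell\sqrt s,\qquad \|Ee\|_{(s)}\le C\ell\sqrt Q,\qquad \|Xe\|^2\le6\ell\|e\|_1\le192\,s\ell^2 .
\]
At a false positive $j$, we have $(Ee)_j=4\ell\sign(\hb_j)+\hb_j-\zeta_j$, which has absolute value at least $2\ell$. Thus $\min(FP,s)\le CQ$. Since $Q=o(s)$, this gives $FP\le CQ$.
\end{proof}

Fix a support $S$ with $|S|\le s$ and signs $\varsigma\in\{-1,1\}^S$. For $\omega\in\R^p$, define $h(\omega)$ to be zero on $S$ and to equal $G_{S^cS}G_{SS}^{-1}(\varsigma\circ\omega_S)$ off $S$, where $\circ$ is the entrywise product. The map $h$ is linear, and (D1) gives
\begin{equation}\label{eq:h}
\|h(\omega)\|_{(s)}\le C\sqrt{Q/s}\;\|\omega_S\| .
\end{equation}
Say that $\omega$ \emph{suits} $(S,\varsigma)$ if $\|\omega_S\|^2\le6s$ and $\omega_j\ge\max\{1,2|h(\omega)_j|\}$ for all $j$. The next lemma is the usual primal--dual argument \citep{zy06,wai09}.

\begin{lemma}\label{lem:witness}
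Let $\beta\in\Theta(t_0)$, and let $\omega$ suit its support and signs. With probability at least $1-2/p$, the minimizer of $\frac12\|y-Xb\|^2+5\ell\sum_j\omega_j|b_j|$ is unique, is $15$-accurate, and has the same signs as $\beta$.
\end{lemma}

\begin{proof}
Let $\varepsilon^\perp$ be the residual of $\varepsilon$ after regression on $X_S$. With probability at least $1-2/p$, we have $|\zeta_j|\le2\ell$ on $S$ and $|x_j^T\varepsilon^\perp|\le2\ell$ off $S$. Define
\[
\hb_S=\beta_S+G_{SS}^{-1}(\zeta_S-5\ell\,\varsigma\circ\omega_S),\qquad\hb_{S^c}=0 .
\]
Both $\|e\|$ and $\|Xe\|$ are at most $(2+5\sqrt6+o(1))\ell\sqrt s\le15\ell\sqrt s$. In particular the signs are correct. On $S$ we have $g_j=5\ell\varsigma_j\omega_j$. Off $S$ we have $|g_j|=|x_j^T\varepsilon^\perp+5\ell h(\omega)_j|<5\ell\omega_j$. Thus $\hb$ is optimal. The strict inequalities and the invertibility of $G_{SS}$ give uniqueness.
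\end{proof}

For each of the two remaining theorems, it is now enough to exhibit a class of weights that contains a suitable $\omega$ for every $(S,\varsigma)$. Fix one such $\omega$ for each signed support. The rule thresholds the LASSO at $t_0/2$ and uses the weights attached to the resulting signed support. By Proposition \ref{prop:lasso} and Lemma \ref{lem:witness}, it succeeds with probability at least $1-4/p$.

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Let the entries of $\omega$ be independent, with $\PP(\omega_j\ge x)=x^{-3}$ for $x\ge1$. Fix $(S,\varsigma)$. Since $\mathrm E\omega_j^2=3$, we have $\|\omega_S\|^2\le6s$ with probability at least $1/2$. Condition on such an $\omega_S$, which determines $h=h(\omega)$.

By \eqref{eq:h}, $\|h\|_{(s)}^2\le CQ=o(s)$. Hence $V=\{j:|h_j|>1/2\}$ has fewer than $s$ elements, and $\sum_{j\in V}h_j^2\le CQ$. The conditional probability that $\omega$ suits $(S,\varsigma)$ is
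\[
\prod_{j\in V}(2|h_j|)^{-3}\ge\exp\Big(-12\sum_{j\in V}h_j^2\Big)\ge\exp(-C_1Q)
\]
for an absolute $C_1$. There are at most $(2p+1)^s\le\exp(n)$ signed supports. Draw $\lceil3n\exp(C_1Q)\rceil$ independent weight vectors. The probability that some signed support is suited by none of them is at most $\exp(n-3n/2)<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:tuneupper}]
We use random overlapping groups, in the spirit of superimposed codes \citep{ks64}, and a geometric series of corrections, as in \citet{ct05}. Let $k_0$ be a power of two between $C_2Q\log Q$ and $2C_2Q\log Q$, for a large absolute $C_2$. By (A3), $k_0\le s$. Let $r$ range over the scales $1,2,4,\ldots,k_0$. Their number $L$ is at most $2\log Q$.

\emph{Step 1: the groups.} At scale $r$, draw $d_0=\lceil32k_0\log p\rceil$ independent groups. Each contains each index independently with probability $\pi_r=(rk_0)^{-1/2}$. Put $D_r=d_0\pi_r\ge32\log p$. With probability tending to one, every index lies in between $D_r/2$ and $2D_r$ groups of scale $r$, for every $r$.

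For $|V|=r$, let $\omega^V$ be $2/D_r$ times the sum of the indicators of the scale $r$ groups that meet $V$. On the event just described, $\omega^V\ge1$ on $V$ and $\omega^V\le4$ everywhere.

Condition on the memberships of the indices in $V$, and suppose each lies in at most $2D_r$ groups. For $i\notin V$, the numbers $D_r\omega_i^V/2$ are then independent binomial variables with mean at most $2rD_r\pi_r=2d_0/k_0$. Each exceeds twice this bound with probability at most $p^{-4}$. So the probability that some such $V$ has $r$ indices $i\notin V$ with $\omega_i^V>8\sqrt{r/k_0}$ is at most $p^{2r}p^{-4r}$. We can therefore fix the groups so that, for all $r$ and all $|V|=r$,
\[
\omega^V\ge\one_V,\qquad\|\omega^V\|_{(s)}\le8\sqrt{rs/k_0}+4\sqrt{2r}\le14\sqrt{rs/k_0}.
\]
Add the group $\{1,\ldots,p\}$, whose indicator we write as $\one$. The total number of groups is $Ld_0+1\le CQ\log p\,(\log Q)^2$. Let $\mathcal W$ be the cone generated by their indicators, which is closed.

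\emph{Step 2: majorizing a vector.} Let $u\ge0$ have ordered entries $u_{[1]}\ge u_{[2]}\ge\cdots$, and let $V_r$ index its $r$ largest entries. Put
\[
\mathcal M(u)=\sum_ru_{[\lceil r/2\rceil]}\,\omega^{V_r}+u_{[k_0]}\one\in\mathcal W .
\]
Then $\mathcal M(u)\ge u$. We have $\sum_rr\,u_{[\lceil r/2\rceil]}^2\le4\|u\|_{(s)}^2$ and $k_0u_{[k_0]}^2\le\|u\|_{(s)}^2$. The Cauchy--Schwarz inequality gives
\[
\|\mathcal M(u)\|_{(s)}\le29\sqrt{Ls/k_0}\;\|u\|_{(s)} .
\]

\emph{Step 3: the weights.} Fix $(S,\varsigma)$. Set $\omega^0=\one$ and $\omega^{i+1}=\mathcal M(2|h(\omega^i)|)$, with absolute values taken entrywise. By \eqref{eq:h} and Step 2,
\[
\|\omega^{i+1}\|_{(s)}\le C\sqrt{LQ/k_0}\;\|\omega^i\|_{(s)}\le\tfrac12\|\omega^i\|_{(s)}
\]
if $C_2$ is large. Hence $\omega=\sum_{i\ge0}\omega^i$ lies in $\mathcal W$, with $\omega\ge\one$ and $\|\omega_S\|\le2\sqrt s$. By linearity of $h$,
\[
2|h(\omega)|\le\sum_{i\ge0}2|h(\omega^i)|\le\sum_{i\ge0}\omega^{i+1}\le\omega .
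\]
So $\omega$ suits $(S,\varsigma)$. Writing $5\ell\omega$ as a nonnegative combination of the group indicators gives the tuning parameters.
\end{proof}

\end{document}
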